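# Memory can act as relatedness in populations that learn a shared policy

Claude

*Autonomous unpublished manuscript*

## Abstract

When the members of a population take turns acting and all train one policy, the average payoff of that policy is the welfare of the population. It is therefore puzzling that, in the model of Huang, Cao and Wang, such learning reduces cooperation in the public goods game. We ask whose payoff the learner actually pursues. Keeping its parameters bounded, we give its critic an eligibility trace of mean delay $T$, the original rule being $T=0$. In a population of size $N$, this memory acts as a coefficient of relatedness $R=T/(N+T)$. For policies that respond only to the environment, this holds up to $O(1/N)$ for every ergodic stochastic game, network and selection intensity. For policies that also respond to co-players, it holds exactly in a fixed public goods game on a regular network. In that game, with benefit $b$ and cost $c$, a well-mixed population using a tabular policy converges almost surely to the most cooperative admissible policy if $Rb>c$, and to the least cooperative one if $Rb<c$. The same is true on every regular network if the group size $d$ satisfies $(d-1)R\le 1/2$. This bound is sharp up to a constant factor. For $q\ge3$, large groups, strong selection and $(d-1)R\ge3(q-1)$, large complete $q$-partite networks have locally attracting policies that hold cooperation near $1/q$ when $Rb>c$ and near $1-1/q$ when $Rb<c$.

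## 1 Introduction

Costly help is common in nature, and much of evolutionary theory concerns the weight that an individual comes to place on the payoffs of others. Under kin selection this weight is the relatedness $R$, and an act of cost $c$ and benefit $b$ is favored when $Rb>c$ [1]. Comparable rules describe reciprocity and population structure [2], and feedback between actions and the environment can relax them considerably [3,4].

Behavior also changes through experience. Reinforcement learners who value the future can sustain cooperation when defection endangers their environment [5]. Recently, Geng et al. derived explicit stability conditions for independent learners under several such mechanisms [6]. In these conditions, a cooperator is eventually repaid through partners, reputation or the environment. In the ordinary public goods game, defection remains the only best-response equilibrium [6].

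Huang, Cao and Wang proposed a different arrangement [7]. Individuals on a network act one at a time and pool their experience in a single actor-critic learner. The learner is designed to raise the average payoff of the acting player. Since that player is drawn uniformly, the objective is the mean payoff of the population, and in a public goods game it calls for cooperation. Yet they observed that learning lowers both cooperation and payoffs in this game. Their condition for cooperation is written in terms of the limiting policy, which is left undetermined. What weight, then, does a shared learner give to the payoffs of others?

In the present work, we show that this weight is set by how long the learner remembers an action, relative to how long the action stays in force. The original rule gives others no weight, whereas a memory of $T$ rounds gives them the weight $T/(N+T)$. We first prove this, up to $O(1/N)$, for stochastic games in which the policy responds only to the environment. We then let the policy respond to co-players in a fixed public goods game, and obtain an exact threshold for the almost sure outcome of tabular learning in well-mixed populations. Finally, we determine, up to a constant factor, the memory at which a regular network can overturn that outcome for large groups.

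## 2 Model and Methods

### 2.1 Model

We follow [7]. A population of $N$ individuals occupies a simple graph of minimum degree at least $k=d-1\ge2$. Cooperation is coded as $1$ and defection as $0$. Before round $t$, the actions in force are $x_t\in\{0,1\}^N$, the number of cooperators is $|x_t|$, and the environment is in a state $s_t$ from a finite set.

A focal player is drawn uniformly, and $k$ distinct co-players are drawn uniformly from its neighbors. If $j_t$ of them cooperate, the focal player chooses $a_t=1$ with probability

$$\pi(s_t,j_t)=\frac1{1+\exp(-\beta\,\theta^\top\psi_{s_t,j_t})}. \tag{1}$$

Here $\beta>0$ is the selection intensity, and $\psi_{s,j}\in\mathbb R^L$ is the difference between the feature vectors of the two actions. We assume that the $\psi_{s,j}$ span $\mathbb R^L$. The policy is *tabular* if they are distinct coordinate vectors.

The focal player receives $u_t=u(s_t,j_t,a_t)$ and keeps its new action until it is focal again. The environment then moves according to $P(\cdot\mid s_t,a_t)$. We assume that the game is *ergodic*, meaning that the environment is irreducible and aperiodic under uniformly random actions.

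For fixed $\theta$, the whole process has a unique stationary law (Supporting Information SI.1), whose expectation we denote by $\mathbb E_\theta$. The mean payoff is $\rho(\theta)=\mathbb E_\theta u_0$, and the abundance of cooperators is $y=\mathbb E_\theta|x_0|/N=\mathbb E_\theta a_0$.

### 2.2 Methods

#### 2.2.1 Actor-critic learning with memory

Let $z_t=\beta\,(a_t-\pi(s_t,j_t))\,\psi_{s_t,j_t}$ be the gradient of the log-probability of the chosen action, and let $\hat\rho_t$ be the running average payoff. For $0\le\lambda<1$, starting from a zero trace, the learner performs

$$
\begin{aligned}
e_t&=\lambda e_{t-1}+z_t, &\delta_t&=u_t-\hat\rho_t+w_t^\top(z_{t+1}-z_t),\\
w_{t+1}&=\Pi_w(w_t+\alpha_t\delta_te_t), &\theta_{t+1}&=\Pi_\Theta(\theta_t+\gamma_tz_tz_t^\top w_t).
\end{aligned}\tag{2}
$$

The step sizes are deterministic and positive, with $\sum\alpha_t=\sum\gamma_t=\infty$, $\sum(\alpha_t^2+\gamma_t^2)<\infty$ and $\gamma_t/\alpha_t\to0$. The map $\Pi_\Theta$ projects onto the cube $\Theta=[-K,K]^L$ of admissible parameters, and $\Pi_w$ projects onto a sufficiently large ball. Apart from these projections, $\lambda=0$ is the rule of [7].

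The eligibility trace $e_t$ is a standard way of crediting earlier actions with the present payoff [8–11]. We call its mean delay $T=\lambda/(1-\lambda)$ the *memory*, and define

$$R=\frac{T}{N+T}=\frac{\lambda/N}{1-\lambda'},\qquad \lambda'=\lambda\Big(1-\frac1N\Big). \tag{3}$$

#### 2.2.2 The direction of learning

For any payoff function $h$, put

$$\Gamma[h]=\sum_{t\ge0}\lambda^t\,\mathbb E_\theta\big[z_0\,h(s_t,j_t,a_t)\big],\qquad g=\Gamma[u],\qquad F=\mathbb E_\theta[z_0z_0^\top]. \tag{4}$$

For a finite, geometrically mixing process, the policy gradient theorem gives $\nabla\rho=\lim_{\lambda\to1}g$ [9,12]. We call a corner of $\Theta$ *attracting* if, at that corner, every coordinate of $g$ is nonzero and points out of the cube.

The next statement shows that $g$ governs the stochastic rule (2). It is a version of standard two-time-scale arguments [10,13], and SI.1 proves it for completeness.

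**Proposition 1.**

(a) *Almost surely, $w_t-F(\theta_t)^{-1}g(\theta_t)\to0$.*

(b) *If a coordinate of $g$ is positive (negative) throughout $\Theta$, then that coordinate of $\theta_t$ converges almost surely to $K$ (to $-K$).*

(c) *Every attracting corner has a neighborhood such that rule (2), started there at time $t_0$, converges to the corner with probability tending to one as $t_0\to\infty$.*

## 3 Results

### 3.1 Learning without memory

For $T=0$, only the first term of (4) remains:

$$g=\beta\,\mathbb E_\theta\big[\pi(1-\pi)\,\psi_{s_0,j_0}\,\{u(s_0,j_0,1)-u(s_0,j_0,0)\}\big].$$

Every pair $(s,j)$ has positive stationary probability (SI.1). For a tabular policy, Proposition 1(b) therefore identifies the limit in every ergodic game and on every network:

$$\theta_{s,j}\to K\operatorname{sign}\{u(s,j,1)-u(s,j,0)\}\quad\text{almost surely}, \tag{5}$$

whenever the difference is nonzero. The learner disregards its effects on other players and on the environment.

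In a fixed public goods game on a regular network, $\rho$ is a positive multiple of $y$, so the limit (5) *minimizes* $\rho$ over $\Theta$. This accounts for the loss of payoff reported in [7], and shows that the rule does not in general ascend $\rho$, as was assumed there. The reason is that $z_{t+1}$ has conditional mean zero, so on average the critic's forecast carries no information about the future. This limitation of such critics is known [14], and discounted policy updates can have pessimal limits in other settings [15].

### 3.2 Memory as relatedness in stochastic games

Suppose that the policy responds to the environment but not to the co-players. Define

$$\bar u(s,a;y)=\sum_{j=0}^k\binom kj y^j(1-y)^{k-j}u(s,j,a),\qquad b(\theta)=\mathbb E_\theta\,\partial_y\bar u(s_0,a_0;y).$$

Thus $\bar u$ is the payoff against independent co-players, and $b(\theta)$ is the marginal benefit of cooperation to others.

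**Theorem 2.** *Suppose that $\psi_{s,j}$ does not depend on $j$. For every ergodic game, network and selection intensity,*

$$g=\Gamma\big[\,\bar u(s,a;y)+R\,b(\theta)\,a\,\big]+O(1/N), \tag{6}$$

*uniformly in $T$, in $\theta\in\Theta$ and in the network. If there is only one environmental state, the error vanishes and*

$$g=\beta\,y(1-y)\,\{R\,b(\theta)-c(\theta)\}\,\psi,\qquad c(\theta)=\bar u(s,0;y)-\bar u(s,1;y). \tag{7}$$

The proof is in SI.2. By (6), the population learns like a solitary decision-maker whose reward is its own payoff plus $R$ times the benefit that it confers. Equation (7) has the form of the kin-selection gradient for multi-player games [16]. Since $d\rho/dy=b-c$ in that case, it also mixes self-interest with the common good in the proportions $1-R$ and $R$, as do the preferences studied in [17].

The coefficient has a simple meaning. An action stays in force for a geometric number $\tau$ of rounds with mean $N$, and $R=\mathbb E\lambda^\tau$. It is the expected fraction of the action's trace that survives until the action is replaced.

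### 3.3 Policies that respond to co-players

When the policy depends on $j$, one action changes the actions of neighbors, which change further actions in turn. We study this in a single public goods game with unit contribution and synergy factor $1<r<d$:

$$u(j,a)=b\,\frac jk-c\,a,\qquad b=\frac{rk}d,\qquad c=1-\frac rd. \tag{8}$$

Hamilton's inequality becomes a condition on memory:

$$Rb>c\iff T>T^*=\frac{N(d-r)}{d(r-1)}. \tag{9}$$

#### 3.3.1 Conditions for learning to cooperate

**Theorem 3.** *Consider the game (8) on a regular network.*

(a) *For all features, parameters and selection intensities, $g=(Rb-c)\,\Gamma[a]$.*

(b) *Let the policy be tabular. Suppose that either the network is complete, or*

$$(d-1)\,R\,\tanh(\beta K/2)<\tfrac12. \tag{10}$$

*Then, almost surely and from every initial condition, $\theta_t\to(K,\dots,K)$ if $T>T^*$, and $\theta_t\to(-K,\dots,-K)$ if $T<T^*$.*

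The proof is in SI.3. By part (a), the learner behaves exactly as if each cooperative act paid $Rb-c$. In a well-mixed population, part (b) needs neither weak selection nor large $N$. For the values $N=400$, $d=5$ and $r=3$ used in [7], the threshold is $T^*=80$ rounds.

Condition (10) holds for every memory when $\beta K\le1/(d-1)$. This is consistent with the equivalence of well-mixed and regular populations found under weak selection in [7]. It also holds at every selection intensity when $(d-1)R\le1/2$.

#### 3.3.2 Networks that reverse the rule

Outside these regimes, the network can matter greatly. Order the tabular coordinates by $j=0,\dots,k$ and consider

$$\theta^{\rm vol}=(K,-K,\dots,-K),\qquad \theta^{\rm free}=(K,\dots,K,-K).$$

For large $\beta K$, the first policy volunteers only when no co-player cooperates. The second free-rides only when all co-players cooperate. The complete $q$-partite network has $q$ parts of size $n$ and joins all pairs of individuals in different parts, so it is regular.

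**Theorem 4.** *Fix $q\ge3$ and $\varepsilon>0$. For all sufficiently large $d$, all $n\ge d^2$ and all $\beta K\ge K_0(q,\varepsilon,d,n)$, the following holds for the game (8) with a tabular policy on the complete $q$-partite network. Suppose that $(d-1)R\ge3(q-1)$.*

(a) *If $T>T^*$, then $\theta^{\rm vol}$ is attracting, and its abundance of cooperators is within $\varepsilon$ of $1/q$.*

(b) *If $T<T^*$, then $\theta^{\rm free}$ is attracting, and its abundance of cooperators is within $\varepsilon$ of $1-1/q$.*

*Moreover, $\theta^{\rm vol}$ is a strict local maximum of $\rho$ on $\Theta$.*

The proof is in SI.4. Under the volunteer policy, one part ends up providing the public good for all the others. An additional cooperator elsewhere causes several providers to stop, so that cooperating reduces total cooperation. A learner that values cooperation therefore learns to withhold it. Taking $q$ large reverses the conclusion of Theorem 3(b) almost completely.

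Now fix $r$ and let $d$ be large. A well-mixed population needs a memory of about $N/(r-1)$ to cooperate. If $T\le N/(2d-3)$, Theorem 3 gives defection on every regular network. At $T=6N/(d-7)$, Theorem 4 with $q=3$ gives an attracting policy under which about two thirds of the population cooperate. Hence the smallest ratio $T/N$ at which some regular network and selection intensity can sustain a cooperative majority is of order $1/d$.

## 4 Discussion

Sharing a policy does not by itself make a learner pursue the common good. The cost of cooperation is recorded at once, while the benefit appears in other players' rounds, typically of order $N$ rounds later. Earlier analyses treat the difference between $g$ and $\nabla\rho$ as a bias and bound it through mixing rates [9–11]. In the settings of Theorems 2 and 3, the social part of this bias can be computed, and it takes the form of Hamilton's rule.

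Condition (9) resembles the discount thresholds for independent learners in [6]. However, it needs no reciprocity, reputation or environmental feedback, and in Theorem 3(b) it decides the outcome from every initial condition. Shared policies on networks have also been explored by simulation [18], and locally informed policies are known to admit inferior local optima [19]. Theorem 4 shows that the network alone can create such an optimum, in a game and policy class where well-mixed learning always reaches the best policy once $T>T^*$. The underlying division into providers and free riders recalls the specialized equilibria of Bramoullé and Kranton [20], although here the benefits are linear. It also differs from classical network reciprocity [21], which rests on cooperators clustering together.

Several cases remain open. Theorem 4 is local and requires large groups. We have not determined whether its attractors are typically reached from the uniformly random policy, or whether similar ones exist on lattices of small degree. For $T>0$, we have not treated policies that respond both to co-players and to a changing environment. All convergence statements concern the bounded rule (2).

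---

# Supporting Information

## SI.1 Convergence of the learning rule

**Ergodicity.** There is an $m_0$ such that suitable actions lead the environment from any state to any other in exactly $m_0$ rounds with positive probability. Lead it to a fixed state, and then let players $1,\dots,N$ defect in turn along a fixed environmental path. This reaches one fixed pair $(x,s)$ from everywhere in $m_0+N$ rounds, with probability bounded below on $\Theta$. Hence the process has a unique stationary law and mixes geometrically, uniformly on $\Theta$.

Every $(s,j)$ has positive stationary probability. Indeed, one can set the actions of $k$ neighbors of some player, and then let only that player act while steering the environment to $s$. Thus $F\succeq c_1\,\mathrm{Id}$ on $\Theta$ for some $c_1>0$, and $w^*=F^{-1}g$ is smooth. The ball in (2) is taken to contain $w^*(\Theta)$. Put $v_t=w_t-w^*(\theta_t)$.

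**Averaging.** For fixed $\theta$, each $z_t$ has mean zero given everything before the choice of $a_t$. In the stationary process, therefore,

$$\mathbb E e_0=0,\qquad \mathbb E[e_0u_0]=g,\qquad \mathbb E[e_0z_1^\top]=0,\qquad \mathbb E[e_0z_0^\top]=F.$$

Let $Y_t$ be either $\delta_tv_t^\top e_t$ or a coordinate of $z_tz_t^\top w_t$. With the parameters frozen at time $t$, its stationary mean $\bar Y_t$ is, respectively, $-v_t^\top Fv_t$ or a coordinate of $g+Fv_t$. For every $\varepsilon>0$, we claim that

$$Y_t=\bar Y_t+\varepsilon_t+\eta_t, \tag{SI.1}$$

where $|\varepsilon_t|\le\varepsilon$ after a deterministic time, and $\sum\alpha_t\eta_t$ and $\sum\gamma_t\eta_t$ converge almost surely.

Let $\mathcal F_t$ be the history through action $a_t$, and set $\eta_t=Y_t-\mathbb E[Y_t\mid\mathcal F_{t-m}]$. Along each residue class modulo $m+1$, these are bounded martingale differences. Both series therefore converge.

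Truncating the trace after $m/2$ terms changes $Y_t$ by $O(\lambda^{m/2})$. The increments of $\theta_t$, $w_t$ and $\hat\rho_t$ are bounded by a deterministic null sequence. For fixed $m$, freezing them at time $t-m$ thus changes the conditional expectation, and $\bar Y_t$, by $o(1)$. Finally, geometric mixing brings the frozen conditional expectation within $\varepsilon/2$ of its stationary value when $m$ is large. This proves (SI.1).

**Proof of Proposition 1.** Projection is nonexpansive, $w^*$ is Lipschitz and $\gamma_t=o(\alpha_t)$. So, for large $t$,

$$|v_{t+1}|^2\le(1-2c_1\alpha_t)|v_t|^2+3\varepsilon\alpha_t+2\alpha_t\eta_t. \tag{SI.2}$$

Adding the vanishing tail $\sum_{l\ge t}2\alpha_l\eta_l$ to $|v_t|^2$ replaces the last term by $o(\alpha_t)$. It follows that $\limsup|v_t|^2\le3\varepsilon/(2c_1)$, which proves (a).

For (b), suppose that the coordinate of $g$ is positive, and let $h_t$ be the distance of the corresponding coordinate of $\theta_t$ from $K$. By compactness, (a) and (SI.1), there is a $c_2>0$ such that $h_{t+1}\le\max\{0,h_t-\gamma_t(c_2+\eta_t)\}$ from some time $t_1$ on. Iterating gives

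$$h_t\le\max\Big\{h_{t_1}-\sum_{l=t_1}^{t-1}\gamma_l(c_2+\eta_l),\ \max_{t_1<t'\le t}\Big[-\sum_{l=t'}^{t-1}\gamma_l(c_2+\eta_l)\Big]\Big\}\to0. \tag{SI.3}$$

The negative case is symmetric.

For (c), take a small cube at the corner on which all outward components of $g$ are positive, and start in the cube of half that size. By Doob's inequality, the partial sums of $\alpha_t\eta_t$ and $\gamma_t\eta_t$ after $t_0+m$ are uniformly small with probability tending to one. On this event, for small $\varepsilon$, (SI.2) brings $|v_t|$ permanently below a prescribed level once $\sum_{l=t_0}^t\alpha_l$ reaches a constant. Meanwhile $\theta_t$ moves by $o(1)$. Thereafter (SI.3), applied to each coordinate, keeps $\theta_t$ in the larger cube and forces convergence. ∎

## SI.2 Deriving the coefficient of relatedness

We prove Theorem 2. Run the stationary process for all integer times. Since the policy ignores $j$, the sequence $(s_t,a_t)$ is a Markov chain, independent of the draws of players. It mixes geometrically, with constants independent of $N$, the network and $\theta\in\Theta$.

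The $l$th co-player in round $t$ holds the action $a_{t-\tau_l}$, where $\tau_l$ is the time since it was last focal. The law of $(\tau_1,\dots,\tau_k)$ is the same for every $t$ and every $k$ distinct individuals. Each $\tau_l$ is geometric on $\{1,2,\dots\}$ with parameter $1/N$, and so is $|\tau_l-\tau_{l'}|$ for $l\ne l'$. With $\tau_0=0$, this gives

$$\mathbb E\lambda^{\tau_1}=R,\qquad \Pr\Big(\min_{0\le l<l'\le k}|\tau_l-\tau_{l'}|\le m\Big)\le\frac{d^2m}N. \tag{SI.4}$$

The payoff is a symmetric multi-affine function of the co-players' actions, so

$$u_t=\sum_{S\subseteq\{1,\dots,k\}}h_{|S|}(s_t,a_t)\prod_{l\in S}(a_{t-\tau_l}-y),\qquad h_0=\bar u,\quad kh_1=\partial_y\bar u.$$

The empty set contributes $\Gamma[\bar u]$ to $g$. Split $h_1$ into its mean $b(\theta)/k$ and a centered part. Since $\mathbb E[z_0a_t]=0$ for $t<0$, the mean contributes

$$b(\theta)\sum_{t\ge0}\lambda^t\,\mathbb E[z_0a_{t-\tau_1}]=b(\theta)\,\mathbb E[\lambda^{\tau_1}]\,\Gamma[a]=R\,b(\theta)\,\Gamma[a].$$

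Each remaining term of $z_0u_t$ is a product of bounded factors. Among them, $z_0$ and at least two others are centered, and those others sit at distinct times of the form $t-\tau_l$. Condition on the $\tau_l$, and let $m(t)$ be the largest distance in time from a centered factor to its nearest other factor. By mixing, the conditional mean of the product is at most $C\vartheta^{m(t)}$ in absolute value, for some $\vartheta<1$.

Suppose that $m(t)\le m$. Then time $0$ is within $m$ of some $t-\tau_l$, which leaves at most $d(2m+1)$ values of $t$. Also, two of the times $t-\tau_l$ are within $2m$ of each other, because each of the other two centered factors is within $m$ of time $0$ or of another such time. By (SI.4), the total contribution of the term is at most

$$C\sum_{m\ge0}\vartheta^m\,d(2m+1)\,\frac{2d^2m}N=O(1/N).$$

This proves (6).

With one environmental state, the $a_t$ are independent. Each remaining term has a centered factor alone at its time, and so has mean zero. Only $t=0$ contributes to $\Gamma$ in (6), which gives (7). ∎

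## SI.3 Well-mixed populations and regular networks

### SI.3.1 The exact factorization

On a regular network, each co-player is uniformly distributed over the population. Hence, for $t\ge0$,

$$\frac{\mathbb E[z_0j_t]}k=\frac{\mathbb E[z_0|x_t|]}N,\qquad \mathbb E[z_0|x_{t+1}|]=\Big(1-\frac1N\Big)\mathbb E[z_0|x_t|]+\mathbb E[z_0a_t].$$

At $t=0$, these hold because $z_0$ is orthogonal to everything that precedes $a_0$. Put $S=\sum_t\lambda^t\mathbb E[z_0|x_t|]$. The second identity gives $S=\lambda'S+\lambda\Gamma[a]$. Therefore $\Gamma[j/k]=S/N=R\,\Gamma[a]$, which proves Theorem 3(a).

### SI.3.2 The influence of one action

Let $D$ be the degree, and let $\pi_j$ be the probability of cooperating after observing $j$. Write $x^{i,a}$ for $x$ with coordinate $i$ set to $a$. Let $p_j(x,i)$ be the probability that player $i$, when focal, observes $j$, and put $f_i(x)=\sum_jp_j(x,i)\pi_j$. Define

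$$W(x)=\sum_{t\ge0}\lambda^t\,\mathbb E_x a_t,\qquad I_i(x)=1+\lambda\{W(x^{i,1})-W(x^{i,0})\}.$$

The *influence* $I_i(x)$ is the discounted number of cooperative acts caused by one act of $i$, including that act. For a tabular policy, conditioning on the first round gives

$$\Gamma[a]_j=\beta\pi_j(1-\pi_j)\,U_j,\qquad U_j=\frac1N\,\mathbb E\sum_ip_j(x_0,i)\,I_i(x_0). \tag{SI.5}$$

By Proposition 1(b), Theorem 3(b) follows if all influences are positive throughout $\Theta$.

**Complete networks.** Here $|x_t|$ is a birth–death chain. Let $f$ be the probability of cooperating when $m$ of the other individuals cooperate. The probabilities of the moves $m\to m+1$ and $m+1\to m$ sum to

$$\frac{N-m}Nf+\frac{m+1}N(1-f)\le1.$$

The transition matrix therefore preserves nondecreasing functions, whatever the policy. Hence $\Lambda_t=\mathbb E_{x^{i,1}}|x_t|-\mathbb E_{x^{i,0}}|x_t|$ is nonnegative, with $\Lambda_0=1$. Using $\mathbb Ea_t=\mathbb E|x_{t+1}|-(1-1/N)\mathbb E|x_t|$, we obtain

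$$I_i(x)=(1-\lambda')\sum_{t\ge0}\lambda^t\Lambda_t>0.$$

**Other regular networks.** Put $\Delta_if_l(x)=f_l(x^{i,1})-f_l(x^{i,0})$.

**Lemma 5.** *Starting from $x^{i,0}$, run $\nu$ rounds with the focal player uniform among those other than $i$, where $\nu$ is independent and $\Pr(\nu=m)=(1-\lambda')\lambda'^m$. Call the result $X$. For every policy in $[0,1]^d$,*

$$I_i(x)=1+R\,\mathbb E\sum_{l\sim i}\Delta_if_l(X)\,I_l(X^{i,1}). \tag{SI.6}$$

*Proof.* The first round gives $W(x)=N^{-1}\sum_l\{\lambda W(x^{l,0})+f_l(x)I_l(x)\}$. Assume that $x_i=0$, and subtract this equation from the one at $x^{i,1}$. The term $l=i$ cancels. For $l\ne i$, we have $I_l(x^{i,1})-I_l(x)=I_i(x^{l,1})-I_i(x^{l,0})$. Thus

$$I_i(x)-1=\frac\lambda N\sum_{l\ne i}\Big\{(1-f_l(x))I_i(x^{l,0})+f_l(x)I_i(x^{l,1})-1+\Delta_if_l(x)\,I_l(x^{i,1})\Big\}.$$

The first three terms contribute $\lambda'$ times the mean of $I_i-1$ after one round excluding $i$. Iterating and using (3) gives (SI.6). ∎

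A neighbor draws $i$ with probability $k/D$, so $|\Delta_if_l|\le(k/D)\tanh(\beta K/2)$ on $\Theta$. Let $\kappa$ be the left side of (10). A contraction estimate in the manner of Dobrushin [22] now applies. Lemma 5 gives $\max|I|\le1/(1-\kappa)$, and then $I\ge1-\kappa/(1-\kappa)>0$. This completes the proof of Theorem 3. ∎

## SI.4 Complete multipartite networks

Here $N=qn$ and $D=(q-1)n$. Until SI.4.4, we use the deterministic policy with $\pi_0=1$ and $\pi_j=0$ for $j\ge1$. Asymptotic notation refers to $k\to\infty$ with $q$ fixed, uniformly in $n\ge k^2$ and in $\lambda$.

For a part $B$, let $A$ be its complement, and let $x^B$ be the configuration whose cooperators are exactly $B$. Let $Z$ count the cooperators in $A$, and let $Z'$ count the defectors in $B$. We call these players *misplaced*. When $B$ is not specified, it is a part with the most cooperators.

### SI.4.1 One part provides the public good

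**Lemma 6.** *The largest expected time $H$ to reach one of the configurations $x^B$ is $e^{o(n)}$. Moreover, $\max|I|\le1+2H$.*

*Proof.* Fix $\eta\in(0,1/2)$ and make an attempt in three stages.

First, wait until $Z<\eta n$. Until then, every player has at least $\eta n$ cooperating neighbors. The drift of $|x_t|$ is thus at most $e^{-k\eta/q}-\eta/q\le-\eta/(2q)$, and the expected wait is at most $2qN/\eta$.

Second, fix $B$ and require the next rounds to remove the cooperators in $A$ one by one. When $m$ remain, $B$ holds at least $m/q$ cooperators, so a round succeeds with probability at least $(m/(qN))^2$. Since $Z!\ge(Z/e)^Z$, the stage succeeds with probability at least $(\eta/(eq^2))^{2\eta n}$.

Third, require $B$ to fill before anyone in $A$ cooperates. With $m$ cooperators in $B$, a round adds another with probability $(n-m)/N$. It makes any other change with probability at most $e^{-km/N}$. The negative logarithm of the success probability is therefore at most

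$$\sum_{m=0}^{n-1}\log\Big(1+\frac{Ne^{-km/N}}{n-m}\Big)\le(\eta n+1)\log(1+2q)+2n\sqrt q\,e^{-k\eta/(2q)}.$$

Here we split the sum at $\eta n$ and used $\log(1+v)\le\sqrt v$ on the second piece.

An attempt, abandoned at its first failure, has expected length at most $2qN/\eta+N+N^2$. Repeating attempts, and letting $k\to\infty$ and then $\eta\to0$, gives $H=e^{o(n)}$.

By symmetry, $W$ has the same value $W_0$ at all $x^B$. If $\sigma$ is their hitting time, then

$$W(x)-W_0=\mathbb E_x\sum_{t<\sigma}\lambda^t\{a_t-(1-\lambda)W_0\}.$$

Each summand has absolute value at most one, so $|W(x)-W_0|\le H$. ∎

Next, define

$$\mathcal G_B(h)=\Big\{Z\le\frac{hD}{300k},\ Z'\le\frac{hn}{12}\Big\},\qquad \bar p=\Big(1-\frac3{4(q-1)}\Big)^k,\qquad M=\Big\lfloor\frac D{300k}\Big\rfloor.$$

**Lemma 7.** *Fix $B$ and a sequence of $\ell$ focal players. For large $k$, the following hold outside an event of probability at most $\ell e^{-n/500}$.*

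(i) *Started at $x^B$, the process stays in $\mathcal G_B(1)$, and $Z\le Z^*$ at all times. Here $Z^*$ is, at each fixed time, stochastically dominated by $\mathrm{Bin}(D,\bar p)$.*

(ii) *Started in $\mathcal G_B(1)$, the process stays in $\mathcal G_B(3)$, even if the actions of up to $M$ players are overwritten along the way.*

*Proof.* In $\mathcal G_B(3)$, a focal player in $A$ cooperates with probability at most $\bar p$. A focal player in $B$ defects with probability at most $kZ/D\le1/100$.

Realize each update with an independent uniform variable, so that the player ends up misplaced when the variable is below the corresponding probability. Call the update *faulty* if the variable is below $\bar p$ for a player in $A$, or below $1/100$ for a player in $B$. Let $Z^*$ and $Z'^*$ count the players in $A$ and in $B$ whose latest update was faulty. At a fixed time, they are dominated by $\mathrm{Bin}(D,\bar p)$ and $\mathrm{Bin}(n,1/100)$. By the Chernoff bound,

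$$\Pr\Big(Z^*>\frac D{300k}\ \text{ or }\ Z'^*>\frac n{12}\Big)\le(300ek\bar p)^{D/(300k)}+(0.12e)^{n/12}\le e^{-n/500},$$

since the first term is at most $e^{-n/400+o(n)}$. Exclude this event at all $\ell$ times.

As long as the process has stayed in $\mathcal G_B(3)$, every misplaced player was misplaced initially, has been overwritten, or had a faulty latest update. Both claims follow by induction on time. ∎

Run the stationary process for $\ell=n\lceil2H\rceil$ rounds. It visits some $x^B$ with probability at least $1-2^{-n}$. Apply Lemma 7(i) from the first visit, conditionally on the later focal players. Write $\mathcal G$ for the disjoint union of the sets $\mathcal G_B(1)$, and put $\xi=e^{-n/600}$. The stationary law then satisfies

$$\Pr(\mathcal G^c)\le\xi,\qquad \mathbb E\Big[\frac{(Z)_j}{(D)_j};\,\mathcal G\Big]\le\bar p^{\,j}+\xi\quad(1\le j\le k), \tag{SI.7}$$

where $(m)_j=m(m-1)\cdots(m-j+1)$.

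### SI.4.2 Additional cooperators have negative influence

**Lemma 8.** *Let $kR\ge3(q-1)$ and $x\in\mathcal G_B(1)$. For large $k$,*

$$0.9\le I_i(x)\le1.1\quad(i\in B),\qquad -k\le I_i(x)\le-1.9\quad(i\in A).$$

*Proof.* In (SI.6), write the sum as $D$ times an average over a uniform neighbor, and iterate $M$ times. This produces a simple random walk $i=i_0,i_1,\dots,i_M$ and configurations $X_1,\dots,X_M$ such that

$$I_i(x)=\mathbb E\Big[1+\sum_{m=1}^{M-1}\omega_1\cdots\omega_m+\omega_1\cdots\omega_M\,I_{i_M}\big(X_M^{i_{M-1},1}\big)\Big], \tag{SI.8}$$

where $\omega_m=RD\,\Delta_{i_{m-1}}f_{i_m}(X_m)$. For our policy, $\omega_m=-kR\chi_m$. Here $\chi_m$ is the probability that $k-1$ neighbors of $i_m$, drawn from those other than $i_{m-1}$, all defect in $X_m$.

The construction overwrites at most $M$ players. Its walk and its sequence of focal players are independent of the uniform variables in Lemma 7, and that sequence has expected length at most $MN$. So all configurations lie in $\mathcal G_B(3)$, except with probability at most $MNe^{-n/500}$. The integrand in (SI.8) is bounded by $k^M(M+\max|I|)=e^{o(n)}$. The exceptional event therefore contributes $o(1)$.

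In $\mathcal G_B(3)$, if $i_m\in B$, then $\chi_m\ge1-kZ/D\ge0.99$. If $i_m\in A$, then

$$\chi_m\le\Big(1-\frac{3n/4-1}D\Big)^{k-1}\le\zeta:=e^{-k/(2q)}.$$

The walk never visits $B$ twice in succession, so $|\omega_1\cdots\omega_m|\le k^m\zeta^{\lfloor m/2\rfloor}$. The terms with $2\le m<M$ thus sum to $o(1)$. By Lemma 6, the last term is at most $e^{-n/1800+o(n)}$ in absolute value. Hence $I_i(x)=1+\mathbb E\omega_1+o(1)$.

If $i\in B$, then $i_1\in A$, and $\mathbb E\omega_1=o(1)$. If $i\in A$, then $i_1\in B$ with probability $1/(q-1)$, and

$$-k\le\mathbb E\omega_1\le-\frac{0.99\,kR}{q-1}+o(1)\le-2.97+o(1).\qquad∎$$

### SI.4.3 Who makes each observation

The policy sees $j$ but not the player's part. The sign of $U_j$ thus depends on which players usually observe $j$. Put

$$P^A_j=\mathbb E\Big[\sum_{i\in A}p_j(x_0,i);\,\mathcal G\Big],\qquad P^B_j=\mathbb E\Big[\sum_{i\in B}p_j(x_0,i);\,\mathcal G\Big].$$

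By Lemmas 6 and 8 and (SI.7),

$$0.9P^B_j-kP^A_j-e^{-n/700}\le NU_j\le1.1P^B_j-1.9P^A_j+e^{-n/700}. \tag{SI.9}$$

A player with $m$ cooperating neighbors has $p_j=\binom kj(m)_j(D-m)_{k-j}/(D)_k$. On $\mathcal G$, players in $A$ have $11n/12\le m\le n+D/(300k)$. Consequently,

$$P^A_j\ge n\binom kj(2q)^{-j}\Big(1-\frac1{q-1}-\frac1k\Big)^k\ge e^{-O(k)}. \tag{SI.10}$$

Since $n\ge k^2$, errors that are exponentially small in $n$ are $o(P_j^A)$.

*The case $j=0$.* We have $P^A_0\le D\bar p$. By (SI.7), we also have $n\ge P^B_0\ge n\{1-\xi-k(\bar p+\xi)\}$. Hence $NU_0\ge n/2$. The same bounds give

$$y=\frac{P^A_0+P^B_0}N+O(\xi)=\frac1q+o(1).$$

*The case $j=1$.* On $\mathcal G$, the expected change of $Z$ in one round is $\{\sum_{i\in A}p_0(x,i)-Z\}/N$. Elsewhere, $Z$ changes by at most one. Stationarity therefore gives $\mathbb E[Z;\mathcal G]\le P^A_0+N\xi$. For players in $A$ on $\mathcal G$,

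$$\frac{p_1}{p_0}=\frac{mk}{D-m-k+1}\ge\frac{11}{12}\,\frac{nk}D.$$

It follows that

$$P^B_1\le\frac{nk}D\,\mathbb E[Z;\mathcal G]\le\frac{12}{11}P^A_1+kN\xi.$$

By (SI.9), $NU_1\le-P^A_1/2$.

*The case $j\ge2$.* By (SI.7), $P^B_j\le n\binom kj(\bar p^{\,j}+\xi)$. For large $k$ we have $2q\bar p<1$, so (SI.10) gives, uniformly in $j\ge2$,

$$\frac{P^B_j}{P^A_j}\le4q^2\bar p^{\,2}\Big(1-\frac1{q-1}-\frac1k\Big)^{-k}+o(1).$$

This tends to zero, because $\big(1-\frac3{4(q-1)}\big)^2<1-\frac1{q-1}$ for $q\ge3$. Hence $NU_j\le-P^A_j/2$.

Thus $U_0>0>U_1,\dots,U_k$, with margins independent of $\lambda$, whenever $kR\ge3(q-1)$.

### SI.4.4 The final step

Fix a large $k$ and $n\ge d^2$. From $x^B$, a player in another part $B'$ can draw all its co-players from a third part and cooperate. Every member of $B$ can then draw this player and defect, after which $B'$ can fill. Together with Lemma 6, this shows that each $x^{B'}$ is accessible from every configuration. It also has a positive holding probability.

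Some power of the transition matrix therefore has a strictly positive column, and this persists for nearby policies. Hence the stationary law is continuous near the deterministic policy. The series for $W(x)-W(x')$ also converges uniformly there for $\lambda\in[0,1]$. So $U_j$ is jointly continuous in the policy and in $\lambda\in[0,1]$.

As $\beta K\to\infty$, the policy at $\theta^{\rm vol}$ tends to the deterministic one. For large $\beta K$, the signs of the $U_j$ and the estimate of $y$ thus hold at $\theta^{\rm vol}$, uniformly over the allowed $\lambda$. Theorem 3(a) and (SI.5) give Theorem 4(a). Letting $\lambda\to1$ and using $b>c$ shows that $\nabla\rho$ also points strictly outward in every coordinate. Hence $\theta^{\rm vol}$ is a strict local maximum of $\rho$ on $\Theta$.

Finally, exchange the two actions. This replaces $\pi_j$ by $1-\pi_{k-j}$, and so sends $\theta^{\rm vol}$ to $\theta^{\rm free}$. It also replaces $x$ by $\mathbf 1-x$ and $W$ by $(1-\lambda)^{-1}-W$, which leaves the influences unchanged. At $\theta^{\rm free}$, therefore, the abundance is $1-y$ and $U_k>0>U_0,\dots,U_{k-1}$. Multiplying by $Rb-c<0$ gives Theorem 4(b). ∎
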